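# Sharp Convergence Theorems for Learning Algorithms with VLRPs and No Energy Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feng and Tirozzi showed that a learning algorithm with vanishing learning rate parameters (VLRPs) of order $\gamma^2/\log t$ finds the global minima of a smooth energy when $\gamma$ is large. We determine the exact threshold for an arbitrary bounded measurable drift, in continuous and in discrete time. The drift need not be a gradient, and nothing is assumed about its attractors. The Kohonen algorithm with added noise is covered for every input distribution. When the stationary laws obey a large deviation principle, we also give a necessary and sufficient condition on slowly varying VLRPs, which settles the critical case. If there is one deepest trap, the condition is that the reciprocals of the mean escape times have a divergent sum.

**Keywords**—Kohonen algorithm, Simulated annealing, Nongradient drift, Critical depth, Green function, Vanishing learning rate parameters (VLRPs).

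## 1. INTRODUCTION

Learning rules such as the Kohonen feature mapping algorithm are often modelled by the equation

$$dX_t=\eta(t)\,\big(b(X_t)\,dt+dB_t\big).\tag{1}$$

Classical stochastic approximation takes VLRPs with

$$\int^\infty\eta(u)\,du=\infty,\tag{I}$$

$$\int^\infty\eta^2(u)\,du<\infty,\tag{II}$$

and the algorithm may then end in a local minimum. Feng and Tirozzi [1, Theorem 7] gave up (II). They showed that if $b=-\operatorname{grad}U$ is of class $C^1$ and

$$\eta(t)\log\int_0^t\eta(u)\,du=\gamma^2\tag{2}$$

with $\gamma$ large, then $X_t$ approaches the global minima of $U$ in probability. In [1, Remark 2], they indicate an extension to smooth nongradient drifts, with a rough constant. Such drifts matter, since the Kohonen algorithm has no energy function [2]. For a finite data set, its drift is not even continuous.

Sharper results are known for simulated annealing. On a finite set, Hajek [3] found a necessary and sufficient condition on the cooling schedule, and Trouvé [4] treated nonreversible chains. Gradient diffusions are studied in [5–7], the optimal constant being due to Holley, Kusuoka, and Stroock [6]. For smooth potentials on $\mathbb R^d$, Wang and Zhu [8] recently obtained occupation probabilities with vanishing relative error when the cooling constant exceeds $3/2$ times the height connecting the wells. They also give an integral test for crossings between two global wells at critical cooling.

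For nongradient systems, the closest works are those of Kushner [9], Hwang and Sheu [10], and Miclo [11]; see [12] for constant learning rates. These works use regular coefficients and the Freidlin–Wentzell theory [13], which describes the long-time behavior through finitely many recurrent classes. To our knowledge, they leave the critical rate undecided.

We therefore ask which VLRPs work when the drift has no structure at all. We consider positive, locally Lipschitz rates, not necessarily monotone, such that

$$\eta(t)\to0,\qquad \eta'(t)=O(1/t),\qquad \liminf_{t\to\infty}\eta(t)\log t>0.\tag{III}$$

The family (2) satisfies (III). In Section 2, we find the threshold $D$ for $\eta(t)\log t$, for every bounded measurable drift. In Section 3, we assume that the stationary laws have a large deviation limit and characterize all successful rates in the class (III), including those with $\eta(t)\log t\to D$.

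The main tool is Lemma 4. It bounds the relative change of a Green function under time-dependent perturbations by a power of $1/\eta$, although mixing may take exponentially long. For time-independent perturbations, bounds of this kind go back to [13, Chapter 6] and, on finite sets, to O'Cinneide [14]; see also [15]. We combine the lemma with known devices: following the instantaneous invariant law [6,11], the path argument of [6], regeneration by splitting [16,17], and reduction to a chain on the wells [13,18].

## 2. A CONVERGENCE THEOREM

### 2.1. Notation and Results

Let $\Omega$ be the torus $\mathbb R^d/\mathbb Z^d$ or the cube $[0,1]^d$ with reflecting boundary, and let $|x-y|$ be the distance in $\Omega$. Coefficients are extended to $\mathbb R^d$ by periodicity or mirror symmetry, and the motion is projected back to $\Omega$. By *the algorithm*, we mean either (1), with $b$ bounded and measurable, or the recursion

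$$X_{n+1}=X_n+\eta(n)\big(F(X_n,\xi_{n+1})+\sigma\zeta_{n+1}\big).\tag{3}$$

Here $F$ is bounded and measurable, $\sigma>0$, the inputs $\xi_n$ are i.i.d., and the $\zeta_n$ are independent standard normal vectors, independent of the inputs. Condition (III) is always assumed.

We observe (1) at integer times. This does not affect convergence in probability, since the displacement in unit time is of order $\eta$. Put $\eta_n=\eta(n)$ and $c(t)=\eta(t)\log t$. Let $Q_n$ be the transition kernel from time $n$ to $n+1$, and let $Q_{j,l}=Q_j\cdots Q_{l-1}$. For a constant rate $\eta$, the kernel is $P_\eta$, its invariant law is $\pi_\eta$, and the density of $\pi_\eta$ is $\rho_\eta$.

**DEFINITION 1.** *An effective energy is a uniform limit $W$ of $W_\eta=-\eta\log\rho_\eta$ along a sequence $\eta\to0$. The set of effective energies is denoted by $\mathcal W$.*

By Lemma 3 below, every sequence $\eta\to0$ has a subsequence along which $W_\eta$ converges. The limits have minimum $0$ and a common Lipschitz constant. For $W\in\mathcal W$ and a nonempty closed set $Z$, define

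$$H(x,Z)=\inf_{\text{paths from }x\text{ to }Z}\ \max_{\text{path}}W,\qquad \Delta(Z)=\max_{x\in\Omega}\big(H(x,Z)-W(x)\big).\tag{4}$$

The function $H(\cdot,Z)$ is Lipschitz, and $W\ge h$ on the boundary of $\{H(\cdot,Z)<h\}$. Set

$$\mathcal A=\bigcup_{W\in\mathcal W}\{W=0\},\qquad D=\sup_{W\in\mathcal W}\Delta(\{W=0\}),\qquad D^\sharp=\sup_{W\in\mathcal W}\ \min_{W(z)=0}\Delta(\{z\}).\tag{5}$$

Both constants are finite, and they agree if each set $\{W=0\}$ is connected. We say that the algorithm *succeeds* if $\operatorname{dist}(X_n,\mathcal A)\to0$ in probability. For (1) with $b=-\operatorname{grad}U$, the set $\mathcal A$ consists of the global minima of $U$ (Example 2).

**THEOREM 2.** *Let $s_n=n-\lceil n\eta_n^{d+2}\rceil$.*

(a) *If $\liminf c(t)>D$, then for every $\epsilon>0$ and all large $n$,*

$$Q_{s_n,n}(x,E)\le e^{\epsilon/\eta_n}\,\pi_{\eta_n}(E)\qquad\text{for all }x\text{ and all Borel sets }E.\tag{6}$$

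*In particular, the algorithm succeeds from every initial law.*

(b) *If $\limsup c(t)<D$, then for some $\epsilon>0$, (6) fails for infinitely many $n$.*

(c) *If $\liminf c(t)>D^\sharp$, then $\mathbb P(X_n\in E)=(1+O(\eta_n))\,\pi_{\eta_n}(E)$, uniformly in $E$ and in the initial law.*

The proof needs four lemmas. In them, $\eta$ is small and $C$ is a constant, independent of $\eta$, which may change from line to line. A sub-Markov kernel is *regular at scale $\eta$* if, for a fixed constant $A$, its density satisfies

$$A^{-1}\eta^{-d}\,1_{\{|x-y|\le\eta\}}\le q(x,y)\le A\,\Phi(x,y),\qquad \Phi(x,y)=\eta^{-d}e^{-|x-y|^2/(A\eta^2)}.\tag{7}$$

Two kernels are *$\delta$-close* if their densities differ by at most $\delta\Phi$.

Cut $\Omega$ into at most $C\eta^{-d}$ equal cubes, called cells, with diameter between $\eta/8$ and $\eta/4$. Two cells are neighbors if they touch, and $|K-K'|$ is the resulting graph distance. Let $K^*$ be the union of a cell $K$ and its neighbors. From every point of $K$, a regular kernel dominates $1/C$ times the uniform law on $K^*$.

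**LEMMA 3.** *Let $Q[\alpha]$ be the kernel of one step made with a rate $\alpha:[0,1]\to[\eta/2,2\eta]$. Then $Q[\alpha]$ is regular, and $Q[\alpha]$ and $Q[\tilde\alpha]$ are $C\|\alpha-\tilde\alpha\|_\infty/\eta$-close. Moreover, every regular Markov kernel has a unique invariant law, and its density satisfies*

$$\rho(y)\le Ce^{C|x-y|/\eta}\rho(x),\qquad e^{-C/\eta}\le\rho\le C\eta^{-d}.\tag{8}$$

PROOF. Projection to $\Omega$ preserves the kernel bounds after $A$ is increased, so we may work in $\mathbb R^d$. Let $\varphi_v$ be the centered normal density with covariance $vI$. For (3), the density is $\mathbb E\,\varphi_{a^2\sigma^2}(y-x-aF(x,\xi))$ with $a=\alpha(0)$. It satisfies (7), and its derivative in $a$ is at most $C\Phi/\eta$ in absolute value.

For (1), iteration of Duhamel's formula gives the density as $\sum_{k\ge0}q_k$, where

$$q_k(x,y)=\int_{0<t_1<\dots<t_k<1}\int\varphi_{v_0}(z_1-x)\prod_{i=1}^k\alpha(t_i)\,b(z_i)\cdot\nabla_{z_i}\varphi_{v_i}(z_{i+1}-z_i)\,dz\,dt .$$

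Here $t_0=0$, $t_{k+1}=1$, $z_{k+1}=y$, and $v_i=\int_{t_i}^{t_{i+1}}\alpha^2$. With $u_i=t_{i+1}-t_i$, the first factor is bounded by $C\varphi_{8\eta^2u_0}$, and the $i$th factor of the product by $Cu_i^{-1/2}\varphi_{8\eta^2u_i}$. Hence,

$$|q_k(x,y)|\le \frac{C^{k+1}}{\Gamma(1+k/2)}\,\varphi_{8\eta^2}(y-x).$$

Now differentiate along the segment from $\alpha$ to $\tilde\alpha$. Since $v|\partial_v\varphi_v|\le C\varphi_{2v}$ and $v|\partial_v\nabla\varphi_v|\le Cv^{-1/2}\varphi_{2v}$, the derivative of $q_k$ obeys the same bound multiplied by $C(k+1)\|\alpha-\tilde\alpha\|_\infty/\eta$. Summing over $k$ gives the upper bound and the closeness.

For the lower bound, we use Aronson's theorem [19]: on bounded time intervals, the fundamental solution of a uniformly parabolic equation in divergence form, with bounded measurable coefficients and drift, has two-sided Gaussian bounds. It applies to $X/\eta$ with constants independent of $\eta$.

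Some power of a regular Markov kernel has a density bounded below. So the kernel is uniformly ergodic, with a unique invariant law $\pi$. The identity $\rho(y)=\int q(x,y)\,\pi(dx)$ gives $\rho\ge\eta^{-d}\pi(K)/C$ on $K^*$. Therefore, $\pi(K')\le C^{|K-K'|}\pi(K)$. For $y\in K$, the same identity gives

$$\rho(y)\le C\eta^{-d}\sum_{K'}e^{-|K-K'|^2/C}\pi(K')\le C\eta^{-d}\pi(K).$$

These estimates imply (8). ∎

In particular, $|W_\eta(x)-W_\eta(y)|\le C|x-y|+C\eta$ and $\inf W_\eta\to0$. The assertions following Definition 1 result from the Arzelà–Ascoli argument.

**LEMMA 4.** *Let $P$ be a regular sub-Markov kernel, let $\mathcal G=\sum_{j\ge0}P^j$, and suppose that $\mathcal G1$ is bounded. Let $Q_0,Q_1,\dots$ be any sub-Markov kernels which are $\delta$-close to $P$ and satisfy $Q_j1=P1$. If $\delta\eta^{-d}$ is small enough, then for every bounded $\phi\ge0$,*

$$\Big|\sum_{j\ge0}Q_{0,j}\phi-\mathcal G\phi\Big|\le C\delta\eta^{-d}\,\mathcal G\phi .\tag{9}$$

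*The constant does not depend on the size of $\mathcal G1$. Consequently, the invariant laws of two $\delta$-close regular Markov kernels satisfy*

$$|\pi'(E)-\pi(E)|\le C\delta\eta^{-d}\,\pi(E)\qquad\text{for all }E.\tag{10}$$

PROOF. Put $g=\mathcal G\phi$, so that $g\ge Pg$. Let $a_K$ be the average of $g$ on $K^*$, and let $\omega_K$ be the average of $|g-a_K|$ there. For $f=\min(g,a_K)$, we have

$$f-Pf\ \ge\ \min(Pg,a_K)-Pf\ \ge\ \min\big(P(g-a_K)^+,\,P(a_K-g)^+\big)\ \ge\ C^{-1}\omega_K1_K .$$

The last step holds because both positive parts have average $\omega_K/2$ on $K^*$. Since $\mathcal G(f-Pf)\le f\le g$, we obtain

$$\omega_K\,\mathcal G1_K\le Cg\qquad\text{for every cell }K.\tag{11}$$

Neighboring cells satisfy $|a_K-a_{K'}|\le C(\omega_K+\omega_{K'})$. So the average of $|g-a_K|$ over a cell at distance $r$ from $K$ is at most $C\sum_{|K'-K|\le r}\omega_{K'}$. Since $Q_j-P$ annihilates constants, it follows that

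$$|(Q_j-P)g|\le\delta\psi,\qquad \psi=C\sum_{K,K'}e^{-|K-K'|^2/C}\,\omega_{K'}1_K .$$

For neighbors, $\mathcal G1_{K'}\ge\mathcal GP1_{K'}\ge\mathcal G1_K/C$. In general, therefore, $\mathcal G1_K\le C^{|K-K'|}\mathcal G1_{K'}$. Summing first over $K$ and then using (11), we get

$$\mathcal G\psi\le C\sum_{K'}\omega_{K'}\,\mathcal G1_{K'}\le C\eta^{-d}g.\tag{12}$$

As $\phi=g-Pg$, we have the telescoping identity

$$\sum_{j=0}^TQ_{0,j}\phi=g-Q_{0,T}Pg+\sum_{j=0}^{T-1}Q_{0,j}(Q_j-P)g .$$

We claim that its left side is at most $2\mathcal G\phi$ for all bounded $\phi\ge0$. This is clear for $T=0$. If it holds for $T-1$, apply it to $\psi$. By (12), the last sum then has absolute value at most $2\delta\mathcal G\psi\le C\delta\eta^{-d}g\le g$, which proves the claim.

Taking $\phi=1$ shows that $Q_{0,T}1\to0$. Letting $T\to\infty$ in the identity now gives (9). For (10), multiply both Markov kernels by $1-\lambda$, apply (9) to $\lambda1_E$, and let $\lambda\to0$. ∎

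A chain with regular Markov kernels $Q_s,Q_{s+1},\dots$ is called *slow at scale $\eta$* if consecutive terms of $P_\eta,Q_s,Q_{s+1},\dots$ are $\delta_j$-close, with $\sum_j\delta_j\le C\eta^{d+1}$.

By (III) and Lemma 3, the algorithm is slow on every late interval $[s,n]$ with $n-s\le2s\eta^{d+2}$, where $\eta$ is any of its rates on that interval. It remains slow if it is continued forever with $P_\eta$. The chain run at any one constant rate from that interval is also slow at scale $\eta$.

In the next two lemmas, $\eta\to0$ along a sequence on which $W_\eta\to W$. The terms $o(1)$ are uniform in the sets, points, and times involved. A chain *escapes* from an open set $O$ when it comes within distance $\eta^{1/4}$ of $O^c$.

**LEMMA 5.** *For a slow chain and $j<l$,*

$$Q_{j,l}(x,E)\le e^{(W(x)+o(1))/\eta}\,\pi_\eta(E).\tag{13}$$

*If $X_j=x\in O$ and $W\ge h$ on $\partial O$, then*

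$$\mathbb P\big(\text{escape from }O\text{ during }(j,j+T]\big)\le T\,e^{-(h-W(x)-o(1))/\eta}.\tag{14}$$

PROOF. Let $\pi^j$ be the invariant law of $Q_j$. By (10), consecutive terms of $\pi_\eta,\pi^s,\pi^{s+1},\dots$ bound each other up to factors whose product is $1+O(\eta)$. Since $\pi^jQ_j=\pi^j$, induction shows that $\pi^j$ and $\pi^jQ_{j,l}$ both lie between $(1-C\eta)\pi_\eta$ and $(1+C\eta)\pi_\eta$. By (7) and (8),

$$Q_j(x,\cdot)\le C\eta^{-d}\rho_\eta(x)^{-1}\pi_\eta\le C\eta^{-d}\rho_\eta(x)^{-1}\pi^{j+1}.$$

Applying $Q_{j+1,l}$ gives (13).

At the first time of escape, either the last step was longer than $\eta^{1/4}$, or the chain is within $\eta^{1/4}$ of $\partial O$. A given step is that long with probability at most $C\exp(-\eta^{-3/2}/C)$. The neighborhood of $\partial O$ has $\pi_\eta$-measure at most $e^{-(h-o(1))/\eta}$. Thus, (14) follows from (13) and a union bound. ∎

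Let $Z^\eta$ denote the closed $\eta/4$-neighborhood of a set $Z$.

**LEMMA 6.** *Let $Z$ be nonempty and closed. There is $\lambda=e^{-(\Delta(Z)+o(1))/\eta}$ such that a slow chain, started anywhere at time $j$, satisfies*

$$\mathbb P\big(X_l\notin Z^\eta\text{ for }j<l\le j+T\big)\le e^{C/\eta-\lambda T}.\tag{15}$$

*If $Z$ is a single point, then also*

$$\big|Q_{j,j+T}(x,E)-\pi_\eta(E)\big|\le\big(C\eta+e^{C/\eta-\lambda T}\big)\pi_\eta(E).\tag{16}$$

PROOF. Let $Q$ be one of the kernels, $\pi$ its invariant law, and $\|\cdot\|$ the norm of $L^2(\pi)$. For a bounded function $g$, let $\bar g_K$ be its average on $K$, and let $v_K$ be its variance under the uniform law on $K^*$. By invariance and regularity,

$$\|g\|^2-\|Qg\|^2=\int\operatorname{Var}_{Q(x,\cdot)}(g)\,\pi(dx)\ge C^{-1}\sum_K\pi(K)\,v_K .$$

Follow a nearly optimal path in (4). It joins each cell $K$ to a cell $z(K)\subset Z^\eta$ by a sequence of distinct neighboring cells $K'$, all satisfying $\pi(K)\le e^{(\Delta(Z)+o(1))/\eta}\pi(K')$. By the Cauchy–Schwarz inequality, the average of $(g-\bar g_{z(K)})^2$ on $K$ is at most $C\eta^{-d}\sum v_{K'}$, the sum being taken along this sequence. Summing over $K$ and using (8), we find

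$$4\lambda\sum_K\int_K\big(g-\bar g_{z(K)}\big)^2\,d\pi\le\|g\|^2-\|Qg\|^2,\tag{17}$$

with $\lambda$ of the stated form.

If $g$ vanishes on $Z^\eta$, then (17) gives $\|Qg\|\le e^{-\lambda}\|g\|$. Start with $g_{j+T}=1_{\Omega\setminus Z^\eta}$ and put $g_l=1_{\Omega\setminus Z^\eta}Q_lg_{l+1}$. The successive changes of invariant law cost a bounded factor in total, so $\|g_{j+1}\|\le Ce^{-\lambda T}$. The probability in (15) is $Q_jg_{j+1}(x)$. By (13), it is at most $e^{C/\eta}\|g_{j+1}\|$.

If $Z$ is a point, take the same cell $z(K)$ for all $K$. Then (17) gives $\operatorname{Var}_\pi(Qg)\le e^{-2\lambda}\operatorname{Var}_\pi(g)$. By (13), $Q_{j+T-1}1_E\le e^{C/\eta}\pi_\eta(E)$. Hence, under $\pi^{j+1}$, the function $Q_{j+1,j+T}1_E$ has standard deviation at most $e^{C/\eta-\lambda T}\pi_\eta(E)$. Its mean is $(1+O(\eta))\pi_\eta(E)$, by the proof of Lemma 5. Applying $Q_j$ and (13) proves (16). ∎

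PROOF OF THEOREM 2. The algorithm is slow on $[s_n,n]$ at scale $\eta=\eta_n$. For (a) and (c), it suffices to argue along subsequences on which $W_\eta$ converges to some $W$.

(a) For some $\delta>0$, we have $n-s_n-1\ge e^{(D+\delta)/\eta}$. Let $Z=\{W=0\}$. By (15), the chain visits $Z^\eta$ during $(s_n,n)$, except with probability at most $e^{-1/\eta^2}$. Apply (13) at the first visit, or at time $n-1$ if there is none. This gives

$$Q_{s_n,n}(x,E)\le\big(e^{o(1)/\eta}+e^{C/\eta-1/\eta^2}\big)\pi_\eta(E),$$

which is (6). If $E$ is compact and disjoint from $\mathcal A$, then every effective energy is positive on $E$. Thus, $\liminf_{\eta\to0}\inf_EW_\eta>0$, and (6) gives $\mathbb P(X_n\in E)\to0$.

(b) Choose $W\in\mathcal W$ whose zero set $Z$ satisfies $\Delta(Z)>\limsup c(t)$. Every small number is within $C/n$ of $\eta_n$, where $n$ is the last index for which $\eta_n$ is at least that number. By (8) and (10), we therefore have $W_{\eta_n}\to W$ along a subsequence.

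Let $x$ attain the maximum in (4), let $h=H(x,Z)$, and let $O$ be the component of $\{W<h\}$ containing $x$. On $O$, we have $H(\cdot,Z)=h$, and so $W\ge W(x)>0$. Hence, $\pi_\eta(O)\le e^{-(W(x)-o(1))/\eta}$. On the other hand, (14) gives

$$Q_{s_n,n}(x,O)\ge1-ne^{-(\Delta(Z)-o(1))/\eta}\to1 .$$

So (6) fails for $\epsilon<W(x)$.

(c) Apply (16) on $[s_n,n]$, with a point $z$ attaining the minimum in (5). ∎

REMARK 1. If $c(t)$ is also bounded in (a), then $\mathbb P(X_n\in E)\le n^{-\delta}$ for large $n$, for each compact $E$ disjoint from $\mathcal A$ and some $\delta>0$ depending on $E$. Thus, $\sum_n n^{-1}1_E(X_n)<\infty$ almost surely. By Kronecker's lemma, the fraction of time spent in $E$ tends to zero with probability one.

### 2.2. Examples

EXAMPLE 1. Consider the Kohonen algorithm with weights $w=(w_1,\dots,w_N)\in[0,1]^{MN}$ and inputs in $[0,1]^M$. Its increment is

$$F_i(w,\xi)=\Lambda\big(i,i^*(w,\xi)\big)(\xi-w_i),$$

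where $i^*$ is the first index minimizing $\|w_i-\xi\|$. This function is bounded and measurable. With the noise term of (3), Theorem 2 thus applies for every neighborhood function $\Lambda$ and every input law, finite data sets included. No diffusion approximation is made.

EXAMPLE 2. In (1), let $b=-\operatorname{grad}U$ with $U$ Lipschitz. Then $\rho_\eta$ is proportional to $e^{-2U/\eta}$, and the only effective energy is $2(U-\min U)$. So $D$ is twice Hajek's critical depth of $U$, in agreement with [6]. By comparison, [1, Remark 1] proposes $\gamma_0^2=2(\max U-\min U)$.

EXAMPLE 3. In (1), let $b$ be smooth on the torus. Suppose that all $\omega$-limit sets of $\dot x=b(x)$ lie in finitely many compact classes of points that communicate at zero action. By [13, Chapter 6, Theorem 4.3], the $\pi_\eta$-measures of small balls have logarithmic asymptotics given by the Freidlin–Wentzell function, normalized to have minimum zero. By (8), this function is the only effective energy.

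## 3. A NECESSARY AND SUFFICIENT CONDITION ON VLRPS

We now assume that

$$\mathcal W\text{ consists of a single function }W.\tag{L}$$

This says that the laws $\pi_\eta$ satisfy a large deviation principle, as in Examples 2 and 3. No nondegeneracy of $W$ is required. If $D=0$, every rate in the class (III) succeeds by Theorem 2. So we suppose that $D>0$.

### 3.1. The General Case

For each $x$ with $H(x,\mathcal A)-W(x)=D$, call the component of $\{W<H(x,\mathcal A)\}$ containing $x$ a *deepest trap*. The function $H(\cdot,\mathcal A)$ is constant on it, so distinct deepest traps are disjoint. Each contains a ball of radius $D/C$. Hence, there are finitely many of them, say $O_1,\dots,O_k$.

Let $m_i>0$ be the minimum of $W$ on $O_i$, and let $Z_i\subset O_i$ be the compact set where it is attained. Put also

$$O_0=\{H(\cdot,\mathcal A)<D\},\qquad Z_0=\mathcal A,\qquad m_0=0 .$$

The sets $O_0,\dots,O_k$ are disjoint, and $W\ge m_i+D$ on $\partial O_i$.

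Fix $x_i\in Z_i$ for $i\ge1$, and set $Z=\mathcal A\cup\{x_1,\dots,x_k\}$ and $D'=\Delta(Z)$. Then $D'<D$. Indeed, a point with $H(x,Z)-W(x)\ge D$ would lie in some $Z_i$ with $i\ge1$. It could then be joined to $x_i$ inside $O_i$, by a path on which $\max W<m_i+D$, a contradiction.

Finally, for $0\le j\le k$, fix a compact neighborhood $G_j\subset O_j$ of $Z_j$ on which $W\le m_j+(D-D')/2$.

**DEFINITION 7.** *For $i\ge1$, run the chain $P_\eta$ from $x_i$ until its first visit $T_i$ to $\bigcup_{j\ne i}G_j$, and put*

$$r_{ij}(\eta)=\frac{\mathbb P(X_{T_i}\in G_j)}{\mathbb E\,T_i},\qquad j\ne i.\tag{18}$$

*The reduced chain $Y$ on $\{0,\dots,k\}$ jumps at time $n$ from $i\ge1$ to $j\ne i$ with probability $r_{ij}(\eta_n)$, and never leaves $0$. It is absorbed if it reaches $0$ almost surely from every state and every starting time.*

The functions $r_{ij}$ do not depend on the VLRPs. Our main result is the following.

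**THEOREM 8.** *Assume (III) and (L), and let the initial law be arbitrary.*

(a) *If $\limsup c(t)>D$, the algorithm succeeds.*

(b) *If $\limsup c(t)<D$, it does not succeed.*

(c) *If $\limsup c(t)=D$, it succeeds if and only if the reduced chain is absorbed.*

We first fix some constants. Take $0<c_0<\liminf c(t)$. Choose $\theta\in(0,1)$ so small that $4\theta<\min(D-D',c_0,m_1,\dots,m_k)$ and

$$H(x,Z_i)-W(x)\le c_0/2\qquad\text{whenever }W(x)\le m_i+2\theta .\tag{19}$$

Here $x$ ranges over $O_i$ if $i\ge1$, and over $\Omega$ if $i=0$. The choice is possible because such points approach $Z_i$ as $\theta\to0$. In case (a), require also that $D+\theta<\limsup c(t)$.

Put $\bar c=1+\max W$ and $\kappa=\theta/(3\bar c)$. Then $e^{\theta/\eta(t)}\ge t^{3\kappa}$ whenever $c(t)\le\bar c$. By (III), every factor $e^{o(1)/\eta(t)}$ is of the form $t^{o(1)}$.

Starting from a large integer $t_1$, let

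$$t_{l+1}=t_l+\lceil t_l^{1-\kappa}\rceil,\qquad J_l=[t_l,\ t_l+t_l^{1-2\kappa}].$$

Since $t_l$ is of order $l^{1/\kappa}$, errors of size $t_l^{-2\kappa+o(1)}$ are summable in $l$. The algorithm is slow on $[t_l,t_{l+2}]$.

We say that the process is *at $j$* at time $n$ if $\operatorname{dist}(X_n,Z_j)\le\eta_n$. In the next two lemmas, $l$ is large, and we write $t=t_l$, $\eta=\eta(t)$, and $c=c(t)$. Thus, $e^{c/\eta}=t$.

**LEMMA 9.** *Suppose that $i=0$ or $c\le D-\theta$. Start the process at $i$ at some time of $J_l$. With probability $1-O(t^{-2\kappa})$, it stays in*

$$O=\{H(\cdot,Z_i)<m_i+c+\theta\}$$

*until the end of $J_{l+1}$, and it is at $i$ at some time of $J_{l+1}$.*

PROOF. Suppose first that $c\le\bar c$. Note that $O\subset O_i$ if $i\ge1$. For $x\in O$, either $W(x)>m_i+2\theta$ or (19) applies. In both cases, $H(x,Z_i)-W(x)\le c-\theta$. Therefore,

$$e^{\Delta(Z_i\cup O^c)/\eta}\le t^{1-3\kappa}.$$

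By (14), an escape from $O$ before the end of $J_{l+1}$ has probability at most $t^{1-\kappa}t^{-1-3\kappa+o(1)}$.

If $c>\bar c$, then $i=0$ and $O=\Omega$. No escape is possible, and the displayed inequality still holds because $D\le\bar c-1$.

In either case, (15) shows that the process visits $(Z_i\cup O^c)^\eta$ during $J_{l+1}$, except with probability smaller than any power of $1/t$. If it has not escaped, the point visited lies in $Z_i^\eta$. ∎

Let $\sigma_l$ be the first time in $J_l$ at which the process is at some $j$, and let $I_l=j$. If there is no such time, put $I_l=\dagger$.

**LEMMA 10.** *Suppose that $\limsup c(t)\le D$. Condition on the past up to $\sigma_l$, with $I_l=i\in\{0,\dots,k\}$. Then the law of $I_{l+1}$ is within $t^{-2\kappa+o(1)}$, in total variation, of the law of $Y_{t_{l+1}}$ given $Y_{t_l}=i$.*

PROOF. We have $c\le D+o(1)$. By (14), a slow chain started at $j$ satisfies

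$$\mathbb P(\text{escape from }O_j\text{ within }T\text{ steps})\le Te^{-(D-o(1))/\eta}\le T\,t^{-1+o(1)}.\tag{20}$$

The first inequality, applied at constant rate, gives

$$r_{ij}(\eta)\le e^{-(D-o(1))/\eta}\qquad\text{as }\eta\to0.\tag{21}$$

Suppose that $i=0$ or $c\le D-\theta$. Then $Y$ moves during the block with probability $O(t^{-2\kappa})$. The set $O$ of Lemma 9 misses every $O_j$ with $j\ne i$. For $i=0$, this holds because $H(\cdot,\mathcal A)<D+2\theta$ on $O$, whereas $H(\cdot,\mathcal A)=D+m_j$ on $O_j$. So Lemma 9 proves the assertion.

From now on, $i\ge1$ and $c>D-\theta$. The letter $\varepsilon$ stands for any quantity of absolute value at most $t^{-\kappa+o(1)}$.

*Step 1. Cycles.* Let $S_0=Z_0^\eta$, and let $S_j=\{x_j\}^\eta$ for $j\ge1$. Define a kernel $\nu$ as follows. For $x\in S_j$ with $j\ge1$, $\nu(x,\cdot)$ is the uniform law $\nu_j$ on $S_j$. For $x\in S_0$, it is the uniform law on $\{x\}^\eta$. Elsewhere, it is zero. By (7), there is a constant $\beta>0$ such that $Q\ge2\beta\nu$ for every regular $Q$.

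A step from $x\in S_j$ can therefore be made in two stages. With probability $\beta$, draw the next state from $\nu(x,\cdot)$ and declare that a *cycle ends with label $j$*. Otherwise, draw it from the normalized remainder. This leaves the law of the chain unchanged. The chain killed at the end of a cycle has kernel $Q-\beta\nu$. This kernel is regular, with $2A$ in place of $A$, and its total mass does not depend on $Q$.

We apply this construction to the chains with constant rate $\eta_n$, for $t_l\le n\le t_{l+1}$. We also apply it to the algorithm, continued with $P_\eta$ after time $t_{l+2}$; the continuation does not affect $I_{l+1}$. All these chains are slow, and all their kernels are $t^{-\kappa+o(1)}$-close to $P_\eta$.

By (15), from any state, the current cycle ends within $e^{(D'+\theta/2)/\eta}$ steps with probability at least $\beta/2$. Put

$$u=e^{(D'+\theta)/\eta}\le t^{1-6\kappa}.$$

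The remaining length of a cycle thus has a geometric tail and mean at most $u$. Cycles longer than $u$ contribute less than any power of $1/t$ to the probabilities and expectations below, and we absorb them in the errors.

Let $\mathcal G$ be the Green operator of $P_\eta-\beta\nu$. A cycle of $P_\eta$ started from $\nu_i$ has mean length $\ell=\nu_i\mathcal G1$, and it has label $j$ with probability $p_j=\beta\nu_i\mathcal G1_{S_j}$. By Lemma 4, for each of our chains and each starting time, a cycle started from $\nu_i$ has

$$\text{mean length }(1+\varepsilon)\ell,\qquad\text{label }j\text{ with probability }(1+\varepsilon)p_j.\tag{22}$$

*Step 2. The reduced chain.* Consider the constant rate $\eta_n$. Let $T'$ be the end of the first cycle whose label differs from $i$. Started from $\nu_i$, the cycles up to $T'$ are independent trials. Let $\tau$ be the mean of $T'$ for this start. By Wald's identity and (22), the label at $T'$ is $j$ with probability $(1+\varepsilon)\tau p_j/\ell$. By (20), $\tau\ge t^{1-o(1)}$, so $u/\tau=\varepsilon$.

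From any point of $G_j$, the current cycle ends with label $j$, unless it lasts more than $u$ further steps or the chain escapes from $O_j$ within $u$ steps. By (14), the latter event has probability at most

$$u\,e^{-((D+D')/2-o(1))/\eta}\le e^{-\theta/\eta}=\varepsilon .$$

Now start from $x_i$ and use this observation twice.

At time $0$, it shows that the first cycle has label $i$ with probability $1-\varepsilon$. Hence, $\mathbb E\,T'=(1+\varepsilon)\tau$, and the label at $T'$ is $j$ with probability $\tau p_j/\ell+\varepsilon$.

Next, $T_i<T'$ because $S_j\subset G_j$. At time $T_i$, the observation shows that, with probability $1-\varepsilon$, the label at $T'$ is the index of the set entered at $T_i$. It also gives $\mathbb E(T'-T_i)\le u+\varepsilon\tau$. Substituting in (18), we find for $j\ne i$ that

$$r_{ij}(\eta_n)=\frac{p_j}{\ell}+\frac{\varepsilon}{t},\qquad \frac{p_j}{\ell}\le t^{-1+o(1)}.$$

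Let $L=t_{l+1}-t_l$. The chance that $Y$ jumps twice in $L$ steps is at most $t^{-2\kappa+o(1)}$, by (21). Therefore,

$$\mathbb P\big(Y_{t_{l+1}}=j\mid Y_{t_l}=i\big)=\frac{Lp_j}{\ell}+O\big(t^{-2\kappa+o(1)}\big),\qquad j\ne i.\tag{23}$$

*Step 3. The algorithm.* Begin the cycles at $\sigma_l$, and let $R_1$ be the end of the first one. Let $R$ be the end of the first cycle which either has a label other than $i$ or ends after $t_{l+1}-u$. Let $I'$ be its label.

By (20), the first cycle has label $i$ except with probability $O(t^{-2\kappa})$. Every later cycle up to $R$ starts from $\nu_i$. By (22), its conditional probability of having label $j$ is $(1+\varepsilon)p_j/\ell$ times its conditional mean length. Summing over these cycles gives

$$\mathbb P(I'=j)=(1+\varepsilon)\frac{p_j}{\ell}\,\mathbb E(R-R_1)+O(t^{-2\kappa}),\qquad j\ne i .$$

If no cycle is longer than $u$, then $R\le t_{l+1}$. It follows that $\mathbb P(I'\ne i)=\varepsilon$. If, in addition, $I'=i$, then $R-R_1\ge L-t^{1-2\kappa}-2u$. Thus, $\mathbb E(R-R_1)=(1+\varepsilon)L$, and $\mathbb P(I'=j)$ is also given by the right side of (23).

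It remains to compare $I'$ with $I_{l+1}$. By (15) applied to $Z$, the event $I_{l+1}=\dagger$ has probability smaller than any power of $1/t$. At time $R$, the process is at $I'$. Apart from the events already discarded, $I_{l+1}=I'$ unless the process escapes from $O_{I'}$ between $R$ and the end of $J_{l+1}$.

If $I'=i$, this interval has length $O(t^{1-2\kappa})$. If $I'\ne i$, which has probability $\varepsilon$, it has length $O(t^{1-\kappa})$. By (20), each case contributes at most $t^{-2\kappa+o(1)}$. ∎

PROOF OF THEOREM 8. Suppose that the process is at $0$ at some time of $J_l$. For $t_{l+1}<n\le t_{l+2}$ and $\delta>0$, (13) bounds the conditional probability of $\{W(X_n)\ge\delta\}$ by $e^{-(\delta-o(1))/\eta_n}$. So the algorithm succeeds provided that

$$\mathbb P(\text{the process is at }0\text{ at some time of }J_l)\to1.\tag{24}$$

(a) The function $c(\cdot)$ changes by a factor $1+o(1)$ within a block. Hence, $c(t_l)>D+\theta$ for infinitely many $l$, and for these $l$ we have $e^{D/\eta(t_l)}\le t_l^{1-3\kappa}$. By (15), (24) holds along this subsequence. Now apply Lemma 9 with $i=0$ to all later blocks. Its errors are summable, so (24) holds along the whole sequence.

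(b) and (c). By Lemma 10 and successive coupling, given $I_l=i$, the sequence $(I_{l'})_{l'\ge l}$ can be made equal to $(Y_{t_{l'}})_{l'\ge l}$, started from $Y_{t_l}=i$. The coupling fails with a probability that tends to zero as $l\to\infty$.

In case (b), (21) gives $\sum_nr_{ij}(\eta_n)<\infty$, so $Y$ is not absorbed. In both cases, it therefore suffices to show that success is equivalent to absorption.

Suppose that $Y$ is absorbed. We are then in case (c), and $c(t_l)>D-\theta$ for infinitely many $l$. Along these $l$, (15) applied to $Z$ gives $\mathbb P(I_l=\dagger)\to0$. Starting the coupling at arbitrarily late such $l$ proves (24).

Suppose that $Y$ is not absorbed. Let $v_n(i)$ be its probability of never reaching $0$ from state $i$ at time $n$, and choose $n$ and $i$ with $v_n(i)>0$. For $n'>n$,

$$v_n(i)\le\mathbb P(Y_{n'}\ne0\mid Y_n=i)\,\max_jv_{n'}(j).$$

The probability on the right tends to $v_n(i)$, so $\max_jv_{n'}(j)\to1$. Fix a large $l$ and a state $j$ with $v_{t_l}(j)\ge3/4$. The transition densities of the algorithm are strictly positive, so $\mathbb P(I_l=j)>0$. Given this event, with probability at least $1/2$ we have $I_{l'}\in\{1,\dots,k\}$ for all $l'\ge l$.

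By (20), given $I_{l'}\ne\dagger$, the process lies in $O_{I_{l'}}$ at the last integer of $J_{l'}$ with probability $1-o(1)$. Along these deterministic times, $\mathbb P(X_n\in O_1\cup\dots\cup O_k)$ is thus bounded away from zero. The traps are at positive distance from $\mathcal A$, so the algorithm does not succeed. ∎

### 3.2. A Special Case

When there is only one deepest trap, the three cases of Theorem 8 merge into a single test. Let $\tau(\eta)$ be the mean time which the algorithm with constant rate $\eta$ needs to reach $G_0$ from $x_1$.

**COROLLARY 11.** *Assume (III), (L), and $k=1$. From any initial law, the algorithm succeeds if and only if*

$$\sum_n\frac1{\tau(\eta_n)}=\infty.\tag{25}$$

PROOF. Here $r_{10}=1/\tau$, and this tends to zero. So $Y$ is absorbed exactly when (25) holds, which settles the case $\limsup c(t)\le D$.

If $\limsup c(t)>D$, the algorithm succeeds, and we must check (25). By (15), $\tau(\eta)\le e^{(D+o(1))/\eta}$. Each of the infinitely many blocks with $c(t_l)>D+\theta$ therefore contributes at least $t_l^{2\kappa-o(1)}$ to the series. ∎

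We finally return to the VLRPs of Feng and Tirozzi.

**COROLLARY 12.** *Let $\eta>0$ satisfy (2) for $t\ge1$. If $\gamma^2>D$, both (1) and (3) succeed, for all bounded measurable coefficients. Under (L), they do not succeed if $\gamma^2<D$, and Theorem 8(c) decides the case $\gamma^2=D$.*

*In this last case, suppose that $k=1$ and that $\tau(\eta)$ lies between two positive multiples of $\eta^{-a}e^{D/\eta}$. Then the algorithm succeeds if and only if $a\le2$.*

PROOF. Let $S(t)=\int_0^t\eta$. Then $S'\log S=\gamma^2$, so $S\log S-S=\gamma^2t+\text{const}$. Hence, $c(t)\to\gamma^2$ and $\eta'=-\eta^3/(\gamma^2S)=O(1/t)$. So (III) holds, and Theorems 2 and 8 apply.

If $\gamma^2=D$, then $e^{D/\eta}=S$. The series (25) diverges exactly when

$$\int^\infty\frac{\eta^a}{S}\,dt=D^{a-1}\int^\infty\frac{dS}{S(\log S)^{a-1}}=\infty,$$

that is, when $a\le2$. ∎

REMARK 2. In the time scale of (1), the Eyring–Kramers law corresponds to $a=1$. Nectoux [20] recently proved this law for a class of non-Gibbsian double wells in $\mathbb R^d$. Whenever $a=1$, (25) becomes $\int^\infty\eta(t)e^{-D/\eta(t)}\,dt=\infty$, which has the form of Hajek's condition [3]. Corollary 11 itself needs no information on the prefactor.

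## 4. CONCLUSIONS

Logarithmic VLRPs need neither an energy function nor a continuous drift. The effective energies of Definition 1 supply the target set $\mathcal A$ and the threshold $D$. For every bounded measurable drift, this threshold is exact for the uniform estimate (6). When the effective energy is unique, Theorem 8 decides success for every rate in the class (III). In particular, the optimal constant in [1, Theorem 7] is $\gamma_0=\sqrt D$.

Our proofs use a compact state space, slowly varying rates, and nondegenerate noise. They do not cover the Kohonen algorithm with $\sigma=0$. We have also not verified (L) for the recursion (3), to which Section 2 applies unconditionally and Section 3 under that hypothesis.
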